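\documentclass[journal]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Nb}{{\mathbb{N}}}
\newcommand{\Zb}{{\mathbb{Z}}}
\newcommand{\Qb}{{\mathbb{Q}}}
\newcommand{\I}{{\mathcal I}}
\newcommand{\J}{{\mathcal J}}
\newcommand{\bo}{{\boldsymbol{\omega}}}
\newcommand{\bx}{{\boldsymbol{x}}}
\begin{document}

\title{The number of sample paths needed to estimate an ergodic process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Takahashi constructed an ergodic process whose distribution no algorithm can estimate to every prescribed accuracy from a sample path. We ask what is gained from further independent paths. For every \(d\) we construct a binary ergodic process that is estimated from \(d+1\) paths at any requested confidence level, while every algorithm that uses \(d\) paths fails with probability one. Such processes exist in every aperiodic ergodic isomorphism class of entropy less than one bit. We also determine what the paths of an ergodic process can reveal. The sequences computable with positive probability from \(1,2,3,\ldots\) paths form a chain of countable Turing ideals, and every such chain occurs.
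\end{abstract}

\section{Introduction}
Write \(\Nb:=\{1,2,\ldots\}\), \(S:=\{0,1\}^*\), \(\Omega:=\{0,1\}^\Nb\), and \(\sqsubseteq\) for the prefix relation. A process is a shift-invariant probability \(P\) on \(\Omega\), and \(P(x)\) is the probability that a path begins with \(x\in S\). The law of \(d\) independent paths \(\bo=(\omega^1,\ldots,\omega^d)\) is denoted by \(P^d\). Two processes are called isomorphic if their two-sided extensions are isomorphic as measure-preserving systems. Entropy is measured in bits.

A {\it \(d\)-path estimator} is a partial function \(f:S\times\Nb\times S^d\to\Qb\) whose value, once defined, persists when the last \(d\) strings are extended. Thus \(f(x,k,\bo)\), if it exists, is announced at a stopping time. We say that \(f\) {\it estimates} \(P\) if the event
\begin{equation}\label{success}
\forall x,k\quad f(x,k,\bo)\text{ exists and }|f(x,k,\bo)-P(x)|<1/k
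\end{equation}
has positive \(P^d\)-probability. For \(d=1\) this is the definition of Takahashi \cite{tak}. He proved that every countable class of estimators fails on some ergodic process of zero entropy.

Let \(N(P)\in\Nb\cup\{\infty\}\) be the least \(d\) such that some partial computable \(d\)-path estimator estimates \(P\). By \cite{tak}, \(N(P)>1\) is possible. If the number of paths may grow with \(x\) and \(k\), every process can be estimated, by Chebyshev's inequality. What happens in between? One might expect only the values \(1\) and \(\infty\). Indeed, a single ergodic path already shows every block with its correct frequency, and the estimator may wait as long as it likes. We show instead that every value occurs.

Call an ergodic process \(Q\) a {\it carrier} if it has no atoms and \(Q(1^n)=0\) for some \(n\). Its {\it order} is the largest \(\ell\) with \(Q(1^\ell)>0\). We use \(\leq_T\) for Turing reducibility and \(\oplus\) for the join. A sequence \(O\in\Omega\) {\it computes} \(Q\) if \(Q(x)\) can be approximated to any given accuracy, uniformly in \(x\), with oracle \(O\).

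\begin{theorem}\label{th1}
For \(d\geq0\) and \(\ell\geq1\) there are \((d+1)\)-path estimators \(g_1,g_2,\ldots\), partial computable uniformly in the index, with the following property. For every carrier \(Q\) of order \(\ell\) and every \(O\) that computes \(Q\), there is a process \(P\) isomorphic to \(Q\) such that

(i) for every \(j\), \(g_j\) satisfies (\ref{success}) with probability at least \(1-2^{-j}\);

\noindent and, if \(d\geq1\),

(ii) no \(O\)-computable \(d\)-path estimator estimates \(P\);

(iii) if \(Z\in\Omega\) and \(P^d(Z\leq_T O\oplus\bo)>0\), then \(Z\leq_T O\).
\end{theorem}

For any countable class of estimators, one oracle \(O\) computes all its members. So the theorem has a purely statistical consequence. There is a class of ergodic processes on which \(d+1\) paths give simultaneous confidence intervals of prescribed widths at every level, whereas each \(d\)-path estimator, computable or not, fails almost surely on some member.

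\begin{corollary}\label{cor1}
Let an invertible ergodic transformation of a nonatomic Lebesgue space have entropy less than \(1\). For every \(N\in\Nb\cup\{\infty\}\) it is isomorphic to a binary process \(P\) with \(N(P)=N\). Moreover, \(P\) can be chosen to defeat any given countable class of estimators that use fewer than \(N\) paths.
\end{corollary}

The entropy bound is sharp, since the only binary process of entropy \(1\) is the fair coin.

In Theorem~\ref{th1}, \(d\) paths reveal nothing beyond \(O\), and one more path reveals \(P\). To describe all the possibilities, let
\[
\I_d(P):=\{Z\in\Omega\mid P^d(Z\leq_T\bo)>0\}.
\]
A {\it Turing ideal} is a nonempty subset of \(\Omega\) closed under \(\oplus\) and closed downward under \(\leq_T\).

\begin{theorem}\label{th2}
(i) If \(P\) is ergodic, then \(\I_1(P)\subseteq\I_2(P)\subseteq\cdots\) are countable Turing ideals.

(ii) Let \(\J_1\subseteq\J_2\subseteq\cdots\) be countable Turing ideals, and let \(Q\) be a carrier computed by a member of \(\J_1\). Then some process \(P\) isomorphic to \(Q\) satisfies \(\I_d(P)=\J_d\) for all \(d\).
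\end{theorem}

The Thue--Morse process is a computable carrier of zero entropy. The Markov chain that goes from \(1\) to \(0\), and from \(0\) to either symbol with probability \(1/2\), is a computable mixing carrier. Hence every chain of countable Turing ideals is realized, both by a zero-entropy process and by a mixing one.

The closest earlier results are Takahashi's theorem and a variant by B.~Weiss reported in \cite{tak2}. Both concern one path, and we know of no earlier example with \(1<N(P)<\infty\). V'yugin \cite{vyugin} and Avigad \cite{avigad} study incomputable convergence rates in the ergodic theorem. Whitt \cite{whitt} compares the efficiency of one long run with that of independent replications, and Gelman and Rubin \cite{gr} use agreement between independent runs as a convergence diagnostic. Our estimators also wait for agreement. On the side of computability, the classical result is that a sequence computed with positive probability from samples of \(P\) is computable from \(P\) \cite{leeuw,sacks}. Greenberg, Miller and Nies \cite{gmn} obtain a hierarchy of ideals from \(k\) out of \(n\) parts of a Martin-L\"of random sequence. Their witnesses are exceptional sequences for Lebesgue measure, while our samples are typical.

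The proofs rest on the following observation. Let a process imitate another one, with probability \(\delta\), for a very long time. Then \(d\) paths are all deceived with probability \(\delta^d\), but \(d+1\) paths only with probability \(\delta^{d+1}\). About \(\delta^{-d}\) repetitions therefore do substantial harm to \(d\) paths and little to \(d+1\). Imitation on tall towers is a standard device in negative results for ergodic processes; see \cite{tak,gh}. We combine it with the splitting argument of Kleene, Post and Spector \cite{spector}, which Hochman and Vanier \cite{hv} use for subshifts. The way we keep an algorithm from halting in Section~\ref{sec3} is modelled on forcing with bushy trees \cite{km}.

\begin{remark}
Theorem~\ref{th2} gives an analogue of threshold secret sharing \cite{shamir}. For any \(A\in\Omega\) there is an ergodic process of which \(d+1\) paths almost surely compute \(A\), while \(\I_d(P)\) contains only computable sequences. The secrecy is not information-theoretic, because one path determines \(P\) in the limit.
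\end{remark}

\begin{remark}
Some hypothesis relating \(Q\) to \(\J_1\) is necessary: if \(e^{2\pi i\alpha}\) is an eigenvalue of an ergodic \(P\), then almost every path computes \(\alpha\). To see this, let \(T\) be the shift, let \(h\) be the indicator of a cylinder not orthogonal to the eigenfunction, and put \(a_n(\beta):=n^{-1}\sum_{0\leq t<n}h(T^t\omega)e^{-2\pi it\beta}\). Almost surely \(|a_n(\alpha)|\) has a positive limit. So for some rational \(c>0\) and some \(n_0\), the set \(\{\beta\bmod1\mid\forall n\geq n_0\ |a_n(\beta)|\geq c\}\) contains \(\alpha\). This set is effectively closed relative to \(\omega\). It is finite, since distinct characters are asymptotically orthogonal. Hence its points are computable from \(\omega\).
\end{remark}

\section{Channels and Dilution}\label{sec2}
A {\it \(d\)-path functional} is a partial function \(\Phi:\Nb\times S^d\to\{0,1\}\) whose values persist under extension of the strings. We write \(\Phi(\bo)=Z\) if \(\Phi(n,\bo)=Z_n\) for all \(n\). Thus \(Z\leq_T O\oplus\bo\) iff \(\Phi(\bo)=Z\) for some \(O\)-computable \(\Phi\). The first lemma adapts the majority argument of \cite{leeuw,sacks}.

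\begin{lemma}\label{boost}
Let \(P\) be ergodic and \(P^e(Z\leq_T O\oplus\bo)>0\).

(a) For every \(\epsilon>0\), some \(O\)-computable \(e\)-path functional \(\Psi\) satisfies \(P^e(\Psi=Z)>1-\epsilon\).

(b) If an \(O\)-computable \(d\)-path estimator estimates \(P\), then \(P^d(Z\leq_T O\oplus\bo)>0\).
\end{lemma}
Proof)
(a) Choose an \(O\)-computable \(\Phi\) such that \(G:=\{\Phi=Z\}\) has positive measure. Choose a product of cylinders \(C\) with \(P^e(G\cap C)>P^e(C)/2\). Consider the \(n^e\) shifted tuples \((T^{t_1}\omega^1,\ldots,T^{t_e}\omega^e)\), \(0\leq t_i<n\). The average of an \(L^2\) function over them converges in \(L^2\) to its integral. This follows from the mean ergodic theorem for product functions, and by density in general. So for a large fixed \(n\), with probability greater than \(1-\epsilon\), more than half of the shifted tuples that lie in \(C\) lie in \(G\). Let \(\Psi\) run \(\Phi\) on all the shifted tuples in \(C\), and return a bit once more than half of them have returned it.

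(b) Take \(\Psi\) from (a) with \(\epsilon=1/2\). Then \(Z_n\) is the unique \(b\) with \(P^e(\Psi(n,\cdot)=b)>1/2\). These probabilities can be approximated from below using \(O\) and approximations of \(P\). On the event (\ref{success}), the \(d\) paths supply such approximations.
\qed

\smallskip
Fix a carrier \(Q\) of order \(\ell\). Let \(\mu\) be its extension to \(X:=\{0,1\}^\Zb\), with \((Ty)_t=y_{t+1}\). Null sets are ignored. Put
\[
H_1:=\{y\mid y_{-\ell}\cdots y_{-1}=1^\ell,\ y_1\cdots y_\ell\ne1^\ell\}.
\]
On \(H_1\) we have \(y_0=y_{-\ell-1}=0\). Also \(\mu(H_1)>0\), for otherwise \(Q\) would have an atom at \((1^\ell0)^\infty\).

Suppose that \(\mu(H_m)>0\). For \(y\in H_m\), let \(T^ty\), \(t\geq1\), be the first return to \(H_m\). Since \(Q\) has no atoms, \(y_0y_1\cdots\ne y_ty_{t+1}\cdots\). Put \(y\) in \(H_{m+1}\) if the first sequence is lexicographically smaller, and in \(D_m\) otherwise. Both sets have positive measure, because the return map preserves the integral of \(\sum_{i\geq0}3^{-i}y_i\) over \(H_m\).

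We obtain disjoint sets \(D_1,D_2,\ldots\subseteq H_1\) of positive measure, and call \(D_m\) {\it channel} \(m\). By induction, whether \(y\in D_m\) is decided almost surely from finitely many of \(y_{-\ell},y_{-\ell+1},\ldots\). The algorithm is uniform in \(m\) and depends only on \(\ell\).

A {\it plan} is a finite or infinite sequence \(p=(E_1,E_2,\ldots)\) of clopen subsets of \(X\). Plans are finite unless stated otherwise, and \(|p|\) is the length. To {\it pad} a plan is to append empty sets. An infinite plan defines a map \(\phi:X\to X\) by
\[
\phi(y)_t:=\begin{cases}1&\text{if }T^ty\in\bigcup_m(D_m\cap E_m),\\ y_t&\text{otherwise.}\end{cases}
\]
The {\it process of the plan} is the law \(P\) of \(\phi(y)_1\phi(y)_2\cdots\).

Each symbol changed by \(\phi\) is the middle zero of a block \(01^\ell01^a0\) with \(0\leq a<\ell\). The two outer zeros are not at visits to \(H_1\), so they remain. As \(y\) contains no \(1^{\ell+1}\), it follows that
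\[
\phi(y)_t\ne y_t\iff\phi(y)_{t-\ell-1}\cdots\phi(y)_t=01^{\ell+1}.
\]
Hence \(\phi\) is injective. It commutes with \(T\), so \(P\) is isomorphic to \(Q\), and in particular ergodic.

Moreover, a path of \(P\) reveals \(y_t\) for all \(t\geq\ell+2\). So we can compute from it
\[
\tau_m(y):=\min\{t\geq2\ell+2\mid T^ty\in D_m\},
\]
which does not depend on the plan. The path {\it votes for} channel \(m\) if its symbol at time \(\tau_m\) is \(1\), that is, if \(y\) belongs to
\[
V_m(p):=\{y\mid T^{\tau_m(y)}y\in E_m\}.
\]
This set is defined for every plan of length at least \(m\).

For a plan \(p\) of length \(M\), let \(L_M(y)\) be the least \(t\geq1\) with \(T^ty\in\bigcup_{m>M}D_m\). The string
\[
\phi_p(y):=\phi(y)_1\cdots\phi(y)_{L_M(y)-1}
\]
is the same for all infinite extensions of \(p\). A {\it \(d\)-path event} is a set \(U\subseteq S^d\) closed under extension. We write \(P^d(U)\) for the probability that some tuple of prefixes of \(\bo\) lies in \(U\). Put
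\begin{align*}
G(p,U)&:=\{(y^1,\ldots,y^d)\mid(\phi_p(y^1),\ldots,\phi_p(y^d))\in U\},\\
v(p,U)&:=\mu^d(G(p,U)).
\end{align*}
The sets \(G(p,U)\) increase as \(p\) is extended. Since the channels are disjoint, \(L_M\to\infty\). So for an infinite plan with process \(P\),
\begin{equation}\label{limit}
v(p,U)\uparrow P^d(U)\quad\text{along its initial segments }p.
\end{equation}

Suppose that \(O\) computes \(Q\). Then \(O\) computes the measure of any set decided by an almost surely halting algorithm, because it approximates both this measure and that of the complement from below. This applies to any condition on finitely many votes. Similarly, if \(U\) is computably enumerable (c.e.) in \(O\), then \(O\) approximates \(v(p,U)\) from below, uniformly in \(p\) and an index of \(U\).

\begin{lemma}\label{slow}
For \(0<\delta<1\) there are clopen sets \(B_n\) such that \(\mu(B_n\triangle TB_n)\to0\) and, for every \(d\) and measurable \(G\subseteq X^d\),
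\begin{align*}
\mu^d(G\cap B_n^d)&\to\delta^d\mu^d(G),\\
\mu^d(G\cap(X\setminus B_n)^d)&\to(1-\delta)^d\mu^d(G).
\end{align*}
\end{lemma}
Proof)
By Rokhlin's lemma there are disjoint sets \(R,TR,\ldots,T^{n-1}R\) of total measure greater than \(1-1/n\). As \(\mu\) has no atoms, we can choose \(R'\subseteq R\) with \(\mu(R'\cap C)=\delta\mu(R\cap C)\) for every cylinder \(C\) on the coordinates \([-2n,2n]\). Let \(B:=\bigcup_{0\leq t<n}T^tR'\). Then \(\mu(B\triangle TB)\leq2/n\), and \(|\mu(B\cap C)-\delta\mu(C)|\leq1/n\) for every \(C\) that depends only on the coordinates \([-n,n]\). Take a clopen \(B_n\) with \(\mu(B_n\triangle B)<1/n\). The two limits hold for products of cylinders, and hence for all \(G\) by approximation.
\qed

\begin{lemma}[dilution]\label{dilute}
Let \(p\sqsubseteq r=(E_1,\ldots,E_M)\), and let \(\delta,B_n\) be as in Lemma~\ref{slow}. Obtain \(r_n\) from \(r\) by replacing \(E_m\) with \(E_m\cap B_n\) for \(|p|<m\leq M\). Then for these \(m\),
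\begin{equation}\label{dil1}
\mu\bigl(V_m(r_n)\triangle(V_m(r)\cap B_n)\bigr)\to0,
\end{equation}
and for every \(d\)-path event \(U\),
\begin{equation}\label{dil2}
\liminf_n v(r_n,U)\geq v(p,U)+\delta^d\bigl(v(r,U)-v(p,U)\bigr).
\end{equation}
\end{lemma}
Proof)
Let \(Y_n\) be the set of \(y\) such that the points \(T^ty\),
\[
0\leq t\leq\max\{L_M(y),\tau_1(y),\ldots,\tau_M(y)\},
\]
are all inside \(B_n\) or all outside it. The maximum is finite and independent of \(n\), so \(\mu(Y_n)\to1\). The two sets in (\ref{dil1}) agree on \(Y_n\). On \(Y_n\cap B_n\) we have \(\phi_{r_n}=\phi_r\). Therefore \(G(r_n,U)\) contains both \(G(p,U)\) and
\[
\bigl(G(r,U)\setminus G(p,U)\bigr)\cap(Y_n\cap B_n)^d,
\]
and Lemma~\ref{slow} gives (\ref{dil2}).
\qed

\smallskip
For a \(d\)-path functional \(\Phi\), \(\sigma\in S\), and \(Z\in\Omega\), define the events of agreement and disagreement
\begin{align*}
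U_\sigma&:=\{\bx\mid\forall n\leq|\sigma|\ \ \Phi(n,\bx)=\sigma_n\},\\
U'_\sigma&:=\{\bx\mid\exists n\leq|\sigma|\ \ \Phi(n,\bx)=1-\sigma_n\},
\end{align*}
and \(U'_Z:=\bigcup_{\sigma\sqsubset Z}U'_\sigma\). This union is increasing, so
\begin{equation}\label{sup}
v(p,U'_Z)=\sup_{\sigma\sqsubset Z}v(p,U'_\sigma).
\end{equation}
Let \(\theta_d:=1-2^{-d-1}\), so that \(\theta_d\geq3/4\) for \(d\geq1\). A plan {\it splits} \(\Phi\) if the process \(P\) of each of its infinite extensions satisfies \(P^d(\Phi=Z)\leq\theta_d\) for all \(Z\).

\begin{lemma}\label{split}
Let \(q'=(E'_m)\) and \(q''=(E''_m)\) be extensions of \(p\) of equal length, with \(v(q',U_\sigma)>1/2\) and \(v(q'',U'_\sigma)>1/2\). Take \(B_n\) for \(\delta=1/2\), and let \(q_n\sqsupseteq p\) be the plan with entries \((E'_m\cap B_n)\cup(E''_m\setminus B_n)\). Then \(q_n\) splits \(\Phi\) for all large \(n\), and
\[
\mu(V_m(q_n))\to\tfrac12\bigl(\mu(V_m(q'))+\mu(V_m(q''))\bigr).
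\]
\end{lemma}
Proof)
Define \(Y_n\) as before. The votes and the string \(\phi_{q_n}\) are those of \(q'\) on \(Y_n\cap B_n\), and those of \(q''\) on \(Y_n\setminus B_n\). Lemma~\ref{slow} gives the stated limit. It also shows that \(v(q_n,U_\sigma)\) and \(v(q_n,U'_\sigma)\) both exceed \(2^{-d-1}\) for large \(n\). If \(\sigma\sqsubset Z\), then \(U'_\sigma\) excludes \(\Phi=Z\). Otherwise \(U_\sigma\) does. Now apply (\ref{limit}).
\qed

\section{Proof of Theorem~\ref{th1}}\label{sec3}
Give each channel a label \((u,a,b)\), where \(u\in\Nb\), \(b\in\{0,1\}\), and \(a\) is a table of rationals indexed by the strings of length at most \(u\). Do this computably, using each label infinitely often. Let \(u_m\) be the first component of the label of \(m\). The {\it cost} of an extension \(p\sqsubseteq q\) is
\[
c(p,q):=\sum_{|p|<m\leq|q|}2^{u_m}\mu(V_m(q))^{d+1}.
\]
Cost is additive along successive extensions and is computable from \(O\). Padding costs nothing.

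Let \(d\geq1\) and let \(U\) be a \(d\)-path event. We say that \(p\) {\it blocks \(U\) with margin \(\eta>0\)} if
\[
\sup\{v(q,U)\mid q\sqsupseteq p,\ c(p,q)<\eta\}<3/4.
\]
In that case an extension of cost \(c<\eta\) blocks \(U\) with margin \(\eta-c\). We shall have to make expensive extensions without losing a block. The next lemma allows this: a margin can be made arbitrarily large at arbitrarily small cost.

\begin{lemma}\label{margin}
Suppose that \(p\) blocks \(U\) with some margin. For all \(\epsilon,K>0\) there is \(q\sqsupseteq p\) with \(c(p,q)<\epsilon\) that blocks \(U\) with margin \(K\).
\end{lemma}
Proof)
After decreasing \(\epsilon\), there is \(\gamma<3/4\) such that \(v(q,U)\leq\gamma\) whenever \(c(p,q)<\epsilon\). Fix \(\beta>0\) with \(\gamma+\beta<3/4\). Choose \(\delta\) so small that
\[
h:=\lceil\beta^{-1}\delta^{-d}\rceil\quad\text{satisfies}\quad hK\delta^{d+1}<\epsilon.
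\]
Assume that the lemma fails, and let \(q_0:=p\). Suppose that \(i<h\) and \(c(p,q_i)\leq iK\delta^{d+1}\). Then \(v(q_i,U)\leq\gamma\), and \(q_i\) does not block \(U\) with margin \(K\). So there is \(r\sqsupseteq q_i\) with \(c(q_i,r)<K\) and \(v(r,U)>\gamma+\beta\).

Apply Lemma~\ref{dilute} to \(q_i\sqsubseteq r\). By (\ref{dil1}) and Lemma~\ref{slow}, \(c(q_i,r_n)\to\delta^{d+1}c(q_i,r)\). Together with (\ref{dil2}), this shows that for large \(n\) the plan \(q_{i+1}:=r_n\) satisfies
\[
c(q_i,q_{i+1})<K\delta^{d+1},\quad v(q_{i+1},U)>v(q_i,U)+\beta\delta^d.
\]
After \(h\) steps we have \(v(q_h,U)>1\), which is impossible.
\qed

\smallskip
Fix \(A\in\Omega\) with \(A\not\leq_T O\). Let \(\Phi_1,\Phi_2,\ldots\) be the \(O\)-computable \(d\)-path functionals. We extend a plan \(p\) in stages, keeping a finite list of events that \(p\) blocks. Both are initially empty. Stage \(u\) has three steps. If \(d=0\), only the third is performed.

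Step 1. Consider the events associated with \(\Phi_u\). Choose a positive rational \(\epsilon\leq2^{-u-1}\) smaller than the margins of all listed events. Call \(U\) {\it reachable} if \(v(q,U)>1/2\) for some \(q\sqsupseteq p\) with \(c(p,q)<\epsilon\). Every unreachable event is blocked by \(p\). Use the first of the following cases that applies.

(a) For some \(\sigma\), both \(U_\sigma\) and \(U'_\sigma\) are reachable. Pad the two witnesses to equal length and apply Lemma~\ref{split}. By convexity of \(t\mapsto t^{d+1}\), we have \(c(p,q_n)<\epsilon\) for large \(n\). Replace \(p\) by such a \(q_n\) that splits \(\Phi_u\).

(b) For some \(n\), no \(U_\sigma\) with \(|\sigma|=n\) is reachable. Add these \(2^n\) events to the list.

(c) Otherwise, let \(\Sigma:=\{\sigma\mid U_\sigma\text{ is reachable}\}\). It contains strings of every length. Its members are pairwise comparable, since \(U_{\sigma'}\subseteq U'_\sigma\) for incomparable \(\sigma,\sigma'\) and (a) fails. Thus \(\Sigma\) is the set of prefixes of one sequence \(Z^*\). Since \(\Sigma\) is c.e.\ in \(O\), we have \(Z^*\leq_T O\). By (\ref{sup}) and the failure of (a), \(U'_{Z^*}\) is unreachable. Add it to the list.

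Step 2. Apply Lemma~\ref{margin} with \(K=2^u+1\) to each listed event in turn. Keep the total cost below \(2^{-u-1}\) and below all the margins at the start of this step, so that no block is lost. Afterwards every listed event is blocked with margin \(2^u+1/2\).

Step 3. Pad \(p\) to a length \(M\) with \(\sum_{m>M}\mu(D_m)<1/(2u^2)\). The maps \(\phi\) of any two infinite extensions of \(p\) then differ at a given coordinate with probability less than \(1/(2u^2)\). Hence there is a rational table \(a\) such that the process \(P\) of every such extension satisfies
\begin{equation}\label{table}
|P(x)-a(x)|<1/u\quad\text{for }|x|\leq u.
\end{equation}
Choose a channel \(m(u)>M\) with label \((u,a,A_u)\). Pad \(p\) to length \(m(u)-1\) and append \(E_{m(u)}:=X\). This costs \(2^u\), so all listed events remain blocked.

Let \(P\) be the process of the resulting infinite plan.

To prove (i), consider the following procedure with input \(u\). It examines the channels with \(u_m=u\) in increasing order, and returns the label of the first one for which all \(d+1\) paths vote. It halts almost surely, since every path votes for \(m(u)\). The channels other than \(m(1),m(2),\ldots\) have total cost at most \(\sum_u2^{-u}=1\). So the probability that one of them with \(u_m\geq j\) receives \(d+1\) votes is at most \(2^{-j}\). Outside this event, the procedure returns the label of \(m(u)\) for every \(u\geq j\).

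Let \(g_j(x,k,\cdot)\) run the procedure with \(u=\max\{j,k,|x|\}\) and output \(a(x)\). This estimator depends only on \(j,d,\ell\), and (\ref{table}) gives (i). Taking \(j=1\) and reading the last component of the label, we also obtain
\begin{equation}\label{secret}
P^{d+1}(A\leq_T\bo)\geq1/2.
\end{equation}

To prove (iii), suppose that \(P^d(Z\leq_T O\oplus\bo)>0\). By Lemma~\ref{boost}(a), \(P^d(\Phi_u=Z)>\theta_d\geq3/4\) for some \(u\). So case (a) did not occur at stage \(u\). A listed event \(U\) stays blocked forever, and hence \(P^d(U)\leq3/4\) by (\ref{limit}). Since \(P^d(U_\sigma)>3/4\) for all \(\sigma\sqsubset Z\), case (b) did not occur either. Thus case (c) occurred, and \(P^d(U'_{Z^*})\leq3/4\) forces \(Z=Z^*\leq_T O\).

Finally, if (ii) failed, then (\ref{secret}), Lemma~\ref{boost}(b), and (iii) would give \(A\leq_T O\), contrary to the choice of \(A\).
\qed

\section{Proof of Theorem~\ref{th2}}
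\subsection{Construction}
Let \(\J_d\) and \(Q\) be as in (ii), and let \(O\in\J_1\) compute \(Q\). List all pairs \((A,d)\) with \(A\in\J_d\) as \((A^i,d_i)\), \(i\in\Nb\). This time label the channels by triples \((i,n,b)\in\Nb\times\Nb\times\{0,1\}\), computably and using each triple infinitely often. A channel with label \((i,n,b)\) is {\it \(i\)-false} if \(b\ne A^i_n\).

For \(p\sqsubseteq q\), define the {\it risk}
\[
\rho_i(p,q):=\mu^{d_i}\Bigl(\bigcup_m V_m(q)^{d_i}\Bigr),
\]
where the union is over the \(i\)-false channels with \(|p|<m\leq|q|\). This is the probability that \(d_i\) paths vote unanimously for one of these channels. Risk is subadditive along successive extensions, is unchanged by padding, and does not increase when entries of \(q\) beyond \(p\) shrink. The function \(\rho_i\) is computable from \(O\oplus A^i\). Put \(\rho^s:=\max_{i\leq s}\rho_i\).

Let \(\Phi_1,\Phi_2,\ldots\) be all partial computable functionals, with any number of paths. An infinite extension of \(q\) {\it respects} \((s,q,\eta)\) if \(\rho^s(q,r)<\eta\) for all its initial segments \(r\sqsupseteq q\).

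\begin{lemma}\label{stage}
Suppose that \(\Phi_s\) uses \(d\) paths. For every plan \(p\) and every \(\epsilon>0\) there are \(q\sqsupseteq p\) and \(0<\eta\leq\epsilon\) such that \(\rho^s(p,q)<2\epsilon\) and the following holds. If \(P\) is the process of an infinite plan respecting \((s,q,\eta)\), then for all \(Z\),
\begin{equation}\label{req}
P^d(\Phi_s=Z)>\theta_d\ \Rightarrow\ Z\in\J_d.
\end{equation}
\end{lemma}
Proof)
Let \(p^{(M)}\) be \(p\) padded to length \(M\). Let \(\Gamma\) be the set of \(\sigma\) such that for every \(M\geq|p|\),
\begin{equation}\label{tree}
\exists r\sqsupseteq p^{(M)}\quad\rho^s(p,r)<\epsilon\ \text{ and }\ v(r,U_\sigma)>1/2.
\end{equation}
This set is closed under prefixes. If it is finite, there are \(n\) and \(M\) such that (\ref{tree}) fails for all \(\sigma\) of length \(n\). Take \(q:=p^{(M)}\) and \(\eta:=\epsilon\). Then (\ref{limit}) gives \(P^d(\Phi_s=Z)\leq1/2\) for all \(Z\), and we are done.

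Otherwise, by K\"onig's lemma, \(\Gamma\) contains all prefixes of some \(Z^*\in\Omega\). Put \(U:=U'_{Z^*}\). Choose a rational \(\delta\in(0,1)\) so small that
\[
h:=\lceil2\delta^{-d}\rceil\ \text{ and }\ \eta:=2\delta^{d+1}\quad\text{satisfy}\quad h\eta<\epsilon.
\]
Let \(\Lambda:=\{i\leq s\mid d_i\leq d\}\). Call \(r\sqsupseteq q\) {\it admissible over} \(q\) if \(\rho_i(q,r)<\eta\) for all \(i\in\Lambda\).

Start with \(q_0:=p\). As long as \(v(q_j,U)\leq1/2\) and some \(r\) admissible over \(q_j\) has \(v(r,U)>3/4\), apply Lemma~\ref{dilute} to \(q_j\sqsubseteq r\). For \(i\in\Lambda\) we have \(\rho_i(q_j,r_n)\leq\rho_i(q_j,r)<\eta\). For the other \(i\leq s\), (\ref{dil1}) gives
\[
\limsup_n\rho_i(q_j,r_n)\leq\delta^{d_i}\leq\delta^{d+1}<\eta.
\]
So by (\ref{dil2}) we can choose \(q_{j+1}:=r_n\) with
\[
\rho^s(q_j,q_{j+1})<\eta,\quad v(q_{j+1},U)>v(q_j,U)+\delta^d/4.
\]
Since \(h\delta^d/4\geq1/2\), the iteration stops at some \(j\leq h\), and \(\rho^s(p,q_j)<\epsilon\). There are two ways to stop.

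First suppose that \(v(q_j,U)>1/2\). By (\ref{sup}), \(v(q_j,U'_\sigma)>1/2\) for some \(\sigma\sqsubset Z^*\). Take \(r\) from (\ref{tree}) for this \(\sigma\) and \(M=|q_j|\). Apply Lemma~\ref{split} to \(r\) and to \(q_j\) padded to length \(|r|\). We obtain a plan \(q\) that splits \(\Phi_s\), so (\ref{req}) holds vacuously. The entries of \(q\) are subsets of those of \(q_j\) for \(|p|<m\leq M\), and of those of \(r\) for \(m>M\). Hence
\[
\rho^s(p,q)\leq\rho^s(p,q_j)+\rho^s(p,r)<2\epsilon.
\]

Next suppose that \(v(r,U)\leq3/4\) for all \(r\) admissible over \(q_j\). Put \(q:=q_j\) and
\[
\Sigma:=\{\sigma\mid v(r,U_\sigma)>3/4\text{ for some }r\text{ admissible over }q\}.
\]
This set is c.e.\ in \(O\oplus\bigoplus_{i\in\Lambda}A^i\), which belongs to \(\J_d\). It contains only prefixes of \(Z^*\), since \(U_\sigma\subseteq U\) for any other \(\sigma\). Now let an infinite plan respect \((s,q,\eta)\), and let its process satisfy \(P^d(\Phi_s=Z)>\theta_d\). Its initial segments beyond \(q\) are admissible, so by (\ref{limit}) every prefix of \(Z\) lies in \(\Sigma\). Thus \(\Sigma\) is exactly the set of prefixes of \(Z\), and \(Z\in\J_d\).
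\qed

\smallskip
Let \(p_1\) be the empty plan and \(\epsilon_1:=1/2\).

Stage \(s\): Apply Lemma~\ref{stage} with \(p=p_s\) and \(\epsilon=\epsilon_s/3\), obtaining \(q\) and \(\eta\). Put \(\epsilon_{s+1}:=\eta\). Extend \(q\) to \(p_{s+1}\) by placing \(X\) in one new channel with label \((i,n,A^i_n)\) for each \(i,n\leq s\), and \(\emptyset\) in all other new channels.

The last extension carries no risk. Hence \(\rho^s(p_s,p_{s+1})\leq\epsilon_s-\epsilon_{s+1}\), and by subadditivity
\begin{equation}\label{budget}
\rho^s(p_s,p_t)\leq\epsilon_s-\epsilon_t<\epsilon_s\quad\text{for }t\geq s.
\end{equation}
Let \(P\) be the process of the infinite plan \(\bigcup_sp_s\). By (\ref{budget}) for \(s+1\), this plan respects the triple \((s,q,\eta)\) of stage \(s\). Therefore (\ref{req}) holds for every \(s\).

\subsection{Proof}
We first finish (ii). If \(Z\in\I_d(P)\), then Lemma~\ref{boost}(a), with a computable oracle, gives a \(d\)-path \(\Phi_s\) with \(P^d(\Phi_s=Z)>\theta_d\). By (\ref{req}), \(Z\in\J_d\).

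For the reverse inclusion, fix \(i\) and take \(d_i\) paths. On input \(n\), find the first channel \(m>|p_i|\) that has a label of the form \((i,n,b)\) and receives all \(d_i\) votes, and output \(b\). The search ends almost surely, thanks to stage \(\max\{i,n\}\). By (\ref{budget}), the probability that some output is wrong is at most \(\epsilon_i\leq1/2\). Thus \(A^i\in\I_{d_i}(P)\), which proves (ii).

For (i), let \(P\) be any ergodic process. There are countably many computable functionals, and each takes at most countably many values with positive probability. So \(\I_d(P)\) is countable. By Lemma~\ref{boost}(a), each of its members is computed by almost every \(\bo\), so it is closed under \(\oplus\). It clearly contains the computable sequences, is closed downward, and increases with \(d\).
\qed

\subsection{Proof of Corollary~\ref{cor1}}
We use Krieger's generator theorem in the following form \cite[Sec.~28]{dgs}; see also \cite{qs}. Suppose that an invertible ergodic transformation of a nonatomic Lebesgue space has entropy below the topological entropy of a mixing subshift of finite type. Then it is isomorphic to an invariant measure on that subshift. The binary subshift that forbids \(1^n\) is mixing, and its entropy tends to \(1\) as \(n\to\infty\). So the given transformation is isomorphic to a carrier \(Q\).

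Let \(O\) compute \(Q\) and every estimator in the given class. For finite \(N\), apply Theorem~\ref{th1} with \(d=N-1\).

For \(N=\infty\), apply Theorem~\ref{th2} with \(\J_d:=\{Z\mid Z\leq_T O^{(d)}\}\), where \(O^{(d)}\) is the \(d\)-th Turing jump of \(O\). Almost every path of \(P\) computes \(O\). Suppose that an \(O\)-computable \(d\)-path estimator estimates \(P\). Since \(O^{(d+1)}\in\I_{d+1}(P)\), Lemma~\ref{boost}(b) then gives \(O^{(d+1)}\in\I_d(P)=\J_d\), which is false.
\qed

\end{document}
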